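# Minimax Cross-Component Registration for Sparse to Dense Multivariate Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cross-component registration estimates population-wide time shifts between the components of multivariate functional data. Its existing theory requires completely observed, twice differentiable curves. We consider $n$ subjects with $m\ge1$ noisy measurements per component, and curves of Sobolev smoothness $s\ge1$. When the registration criterion grows with exponent $\beta$ around its minimum, we construct an estimator that converges at the rate
$$
\Big\{n^{-1/2}+(nm)^{-\frac{\gamma}{2\gamma+1}}+(nm^2)^{-\frac{2s-1}{4s+1}}\Big\}^{1/(\beta-1)},\qquad \gamma=\max(s-\tfrac12,\ \beta-1).
$$
This rate is minimax optimal for every $m$ when $\beta=2$, and also when $4\le\beta\le2s$. For $\beta=2$ it determines how many measurements root-$n$ estimation requires: order $n^{3/4}$ for one derivative and order $n^{1/3}$ for two. Above this threshold the estimator has the same Gaussian limit as with complete curves. If the components are exact shifts of a random latent curve, the threshold disappears and the minimax rate is $(nm)^{-1/2}$, even for $m=1$.

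KEY WORDS: Bias correction; Longitudinal data; Minimax rate; Phase transition; Shift registration; Time warping.

## 1. Introduction

Longitudinal studies often follow several related quantities in each subject, and their relative timing is of scientific interest. In human growth, for instance, the pubertal spurt reaches the legs before the trunk. Carroll, Müller and Kneip (2021), henceforth CMK, introduced cross-component registration to quantify such time relations. They minimize an $\mathcal L^2$ criterion for each pair of components and combine the pairwise shifts into a global shift vector. Their main theorem gives the rate $n^{-1/\{2(\beta-1)\}}$ when the criteria grow with exponent $\beta$, and asymptotic normality when $\beta=2$. It assumes twice differentiable curves, observed completely and without error, and has no accompanying lower bound.

In practice each curve is measured a finite number of times, with noise. Carroll and Müller (2023) allow for this in a latent deformation model with nonlinear warps and a deterministic template. They smooth each curve separately, which requires $m\to\infty$, and recover parametric rates for sufficiently dense designs. Arribas-Gil and López-Pintado (2026) give consistent robust estimators in that model. These results leave open how accurately the shifts can be estimated for a given $m$.

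For mean and covariance functions, the passage from sparse to dense designs is well studied (Cai and Yuan, 2011; Zhang and Wang, 2016). So are shifted copies of a deterministic template (Härdle and Marron, 1990; Gamboa, Loubes and Maza, 2007; Bigot and Gendre, 2013). Here the curves are random and may have mean zero, so the shifts must be recovered from second moments. This brings the problem closer to lead-lag estimation, studied for semimartingales by Hoffmann, Rosenbaum and Yoshida (2013) and for point processes by Shiotani, Hayashi and Koike (2026). Those papers concern a single bivariate record and different sampling schemes.

We extend the theorem of CMK to every $m$ and to curves with one weak derivative, keeping their target and recovering their rate at $m=\infty$. We also prove matching lower bounds. To our knowledge these are the first minimax rates for this target, and the first guarantees for bounded $m$.

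Section 2 describes the target and the data. Sections 3 and 4 construct the pairwise and global estimators. Section 5 states the results and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Shift Warping with Discrete and Noisy Measurements

Let $(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be independent copies of a process $(X_1,\dots,X_p)$ on $\mathcal T=[0,1]$, with $p\ge2$ fixed. Fix a subinterval $\mathcal I=[r_1,r_2]$ and a maximal shift $\Delta$, where $0<\Delta<r_1<r_2<1-\Delta$. For $j<k$, put
$$
\ell_{jk}(\tau)=\int_{\mathcal I}\{X_j(t)-X_k(t-\tau)\}^2dt,\qquad \Lambda_{jk}=E\ell_{jk},\qquad \tau_{jk}=\operatorname*{argmin}_{|\tau|\le\Delta}\Lambda_{jk}(\tau).
$$
These are the pairwise shifts of CMK. Their motivation is the model
$$
X_{ij}(t)=Z_i(t-\theta_j),\qquad \sum_{j=1}^p\theta_j=0, \tag{1}
$$
in which $\tau_{jk}=\theta_j-\theta_k$. The theorem of CMK does not assume (1), and we use it only in Theorem 3.

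We observe the times $T_{ijl}$ and the values
$$
Y_{ijl}=X_{ij}(T_{ijl})+e_{ijl},\qquad l=1,\dots,m.
$$
For component $j$, the times are i.i.d. with density $g_j$, and the errors are i.i.d. with mean zero and unknown variance $\sigma_j^2$. All times and errors are independent of one another and of the curves. We write $m=\infty$ for complete observation without error. The $g_j$ are taken as known; estimated densities and shared visit times are treated at the end of Section 5.

## 3. Bivariate Registration from Discrete Data

### 3.1 A Bias-Corrected Criterion

Consider the pair $(1,2)$ and abbreviate $\ell_{12},\Lambda_{12},\tau_{12}$ to $\ell,\Lambda,\tau_0$. With complete curves one would minimize $L_n=n^{-1}\sum_i\ell_i$, where $\ell_i$ is the criterion of subject $i$.

Let $K$ be a smooth even kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=K(\cdot/h)/h$. With $\delta_t$ the point mass at $t$, define
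$$
\mu_{ij}=\frac1m\sum_{l=1}^m\frac{Y_{ijl}}{g_j(T_{ijl})}\delta_{T_{ijl}},\qquad
\nu_{ij}=\frac1m\sum_{l=1}^m\frac{Y_{ijl}^2}{g_j(T_{ijl})}\delta_{T_{ijl}},\qquad \tilde X_{ij}=K_h*\mu_{ij}.
$$
The $\tilde X_{ij}$ need not be consistent for the individual curves. Our substitute for $\ell_i$ is
$$
\begin{aligned}
\tilde\ell_i(\tau)={}&\nu_{i2}(\mathcal I-\tau)-2\int_{\mathcal I}\tilde X_{i2}(t-\tau)\,\mu_{i1}(dt)-2\int_{\mathcal I-\tau}\tilde X_{i1}(u+\tau)\,\mu_{i2}(du)\\
&+2\int_{\mathcal I}\tilde X_{i1}(t)\tilde X_{i2}(t-\tau)\,dt .
\end{aligned}\tag{2}
$$
The three integrals are combined so that their bias is a product of two smoothing errors. This device is borrowed from the estimation of quadratic functionals (Bickel and Ritov, 1988; Newey, Hsieh and Robins, 2004).

### 3.2 Bandwidths and Pairwise Estimates

The function (2) jumps whenever a shifted observation time crosses an endpoint of $\mathcal I$. We therefore smooth again, this time in $\tau$. Set
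$$
h=(nm^2)^{-1/(4s+1)},\qquad b_0=(nm)^{-1/(2s)},\qquad b=\max(b_0,h^2),
$$
and
$$
\tilde L=\frac1n\sum_{i=1}^n\tilde\ell_i,\qquad \hat L=K_b*\tilde L,\qquad \hat\tau\in\operatorname*{argmin}_{|\tau|\le\Delta}\hat L(\tau). \tag{3}
$$
For $m=\infty$, put $\hat L=L_n$, which gives the estimator of CMK. The construction uses neither $\beta$ nor the error variances.

### 3.3 A Refinement for Exact Shifts

Under (1), a symmetry removes the smoothing bias altogether. Let $\varphi$ be a smooth even probability density supported on $[-\eta,\eta]$, where the constant $\eta$ is fixed in Theorem 3. Put $F=\varphi*(\Delta/4-|\cdot|)_+$ and $\mathcal J=[r_1-\Delta/2,r_2+\Delta/2]$, and define
$$
Q_n(\tau)=\frac1{nm^2}\sum_{i,l,l'}1_{\mathcal J}\Big(\frac{T_{i1l}+T_{i2l'}}2\Big)F(T_{i1l}-T_{i2l'}-\tau)\frac{(Y_{i1l}-Y_{i2l'})^2}{g_1(T_{i1l})g_2(T_{i2l'})}.
$$
Let $\tilde\tau$ minimize $Q_n$ over $[\hat\tau-\eta,\hat\tau+\eta]$.

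Weighted squared differences are used for astronomical time delays by Pelt et al. (1996), and locating a center of symmetry is a classical semiparametric problem (see Dalalyan, Golubev and Tsybakov, 2006). Here the symmetry is exact for every subject, because the window $\mathcal J$ restricts the midpoint of the two observation times.

## 4. General Registration from Discrete Data

Apply (3) to every pair $j<k$ and collect the estimates in $\hat{\boldsymbol\tau}$, with target $\boldsymbol\tau_0=(\tau_{jk})_{j<k}$. Let $\mathbf B$ be the matrix with $(\mathbf B\boldsymbol\theta)_{jk}=\theta_j-\theta_k$. Following CMK, we fit these contrasts by least squares subject to $\sum_j\theta_j=0$. Since $\mathbf B^T\mathbf B=p\mathbf I-\mathbf 1\mathbf 1^T$, the global shift vector and its estimator are
$$
\boldsymbol\theta_0=p^{-1}\mathbf B^T\boldsymbol\tau_0,\qquad \hat{\boldsymbol\theta}=p^{-1}\mathbf B^T\hat{\boldsymbol\tau}. \tag{4}
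$$
Define $\tilde{\boldsymbol\theta}$ in the same way from the refined estimates. Under (1), $\boldsymbol\theta_0=(\theta_1,\dots,\theta_p)^T$.

## 5. Theoretical Results

For $f$ on $\mathbb R$ with Fourier transform $\hat f$, the norm of the Sobolev space $H^s$ is given by $\|f\|_s^2=(2\pi)^{-1}\int(1+\omega^2)^s|\hat f(\omega)|^2d\omega$. For $f$ on $\mathcal T$, take the smallest norm of an extension. Fix $s\ge1$, $\beta>1$ and $c_0,R>0$. We assume the following.

**(P)** For all $j<k$, $|\tau_{jk}|<\Delta$ and $\Lambda_{jk}(\tau)-\Lambda_{jk}(\tau_{jk})\ge c_0|\tau-\tau_{jk}|^\beta$ for $|\tau|\le\Delta$.

**(A)** $E\|X_j\|_s^4\le R^4$ for all $j$.

**(D)** For a constant $C_0$, $C_0^{-1}\le g_j\le C_0$ on $\mathcal T$ and $Ee_{ijl}^4\le C_0$.

Condition (P) combines the well-separated minimum and the local growth condition of CMK. Their fourth-moment conditions on $X_j$ and $X_j'$, imposed on $\mathcal T$, imply (A) with $s=1$. Their second derivative is not needed.

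Let $\mathcal P$ be the class of laws of the curves satisfying (P) and (A). With $\gamma=\max(s-1/2,\beta-1)$, put
$$
a_{n,m}=n^{-1/2}+(nm)^{-\frac{\gamma}{2\gamma+1}}+(nm^2)^{-\frac{2s-1}{4s+1}},\qquad \rho_{n,m}=a_{n,m}^{1/(\beta-1)}, \tag{5}
$$
and
$$
\kappa=\max\Big\{\frac1{2\gamma},\ \frac3{8s-4}\Big\}.
$$
Then $a_{n,m}\asymp n^{-1/2}$ exactly when $m\gtrsim n^\kappa$. Constants $c,C,n_0$ may depend on the fixed quantities introduced so far, but not on $n$, $m$ or the law in $\mathcal P$.

**Theorem 1.** *In the bivariate case, assume (P), (A) and (D). For $n\ge n_0$, $1\le m\le\infty$ and $x\ge1$,*
$$
P(|\hat\tau-\tau_0|>x\rho_{n,m})\le Cx^{-2(\beta-1)}.
$$
*If moreover $\beta=2$, $\Lambda''(\tau_0)$ exists and $m/n^\kappa\to\infty$, then*
$$
\sqrt n(\hat\tau-\tau_0)=-\frac1{\sqrt n}\sum_{i=1}^n\frac{\ell_i'(\tau_0)}{\Lambda''(\tau_0)}+o_p(1). \tag{6}
$$
*The limit is centered normal with variance*
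$$
\frac4{\Lambda''(\tau_0)^2}\,E\Big(\Big[\int_{\mathcal I}\{X_1(t)-X_2(t-\tau_0)\}X_2'(t-\tau_0)\,dt\Big]^2\Big).
$$

The July 2020 preprint of CMK prints this variance with the square inside the integral. It belongs outside, as nonrandom curves show: with complete observation they give $\hat\tau=\tau_0$, even if they are not shifts of one another.

The main result concerns the global shifts.

**Theorem 2.** *Let $p\ge2$ and assume (D).*

*(a) For $n\ge n_0$, $1\le m\le\infty$ and $x\ge1$,*
$$
\sup_{P\in\mathcal P}P(\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|>x\rho_{n,m})\le Cx^{-2(\beta-1)}.
$$

*(b) Let $\beta=2$ or $4\le\beta\le2s$, and let the errors be $N(0,\sigma^2)$ with $\sigma>0$ fixed. There is $c_*=c_*(s,\beta,\mathcal I,\Delta)>0$ such that, if $c_0\le c_*R^2$, then for $n\ge n_0$ and $1\le m\le\infty$,*
$$
\inf_{\check{\boldsymbol\theta}}\sup_{P\in\mathcal P}P(\|\check{\boldsymbol\theta}-\boldsymbol\theta_0\|\ge c\rho_{n,m})\ge\frac14,
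$$
*where the infimum is over all estimators.*

*(c) Let $\beta=2$, and fix a law in $\mathcal P$ for which all $\Lambda_{jk}''(\tau_{jk})$ exist. If $m/n^\kappa\to\infty$, then*
$$
\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\to_d N(\mathbf 0,\ p^{-2}\mathbf B^T\boldsymbol\Omega\mathbf B),
$$
*where $\boldsymbol\Omega$ is the covariance matrix of $\{\ell_{jk}'(\tau_{jk})/\Lambda_{jk}''(\tau_{jk})\}_{j<k}$.*

Some bound on $c_0/R^2$ is necessary in (b), since otherwise $\mathcal P$ is empty.

The three terms of (5) have different sources. The first is variation between subjects. The second comes from estimating second moments near the shifted endpoints of $\mathcal I$. When $\gamma=\beta-1$ it contributes $(nm)^{-1/(2\beta-1)}$ to $\rho_{n,m}$, which for $\beta=2$ is a cube-root rate as in Kim and Pollard (1990). The third comes from estimating the cross-moment from $nm^2$ pairs of measurements. Its exponent is that of mode estimation with $2s$ derivatives, because both curves contribute their smoothness.

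For $\beta=2$ and $s\ge3/2$ there are two phase transitions.

| Measurements per component | Minimax rate | Rate for $s=2$ |
|---|---|---|
| $m\le n^{1/(4s-1)}$ | $(nm^2)^{-(2s-1)/(4s+1)}$ | $(nm^2)^{-1/3}$ |
| $n^{1/(4s-1)}\le m\le n^{1/(2s-1)}$ | $(nm)^{-(2s-1)/(4s)}$ | $(nm)^{-3/8}$ |
| $m\ge n^{1/(2s-1)}$ | $n^{-1/2}$ | $n^{-1/2}$ |

For $\beta=2$ and $s=1$, the minimax rate is $n^{-1/2}+(nm^2)^{-1/5}$ and $\kappa=3/4$. For $\beta=2$ and every $s\ge1$, the root-$n$ rate is attainable uniformly over $\mathcal P$ if and only if $m\gtrsim n^\kappa$.

Under the exact shift model no such threshold occurs.

**Theorem 3.** *Let $s=1$ and $\beta=2$, and assume (D). Let $\mathcal S\subset\mathcal P$ consist of the laws satisfying (1) with $|\theta_j-\theta_k|\le\Delta/2$ for all $j,k$. Take $\eta=\Delta\min(1,\sqrt{c_0}/R)/40$. Then, as $n\to\infty$,*
$$
\tilde{\boldsymbol\theta}-\boldsymbol\theta_0=O_p\{(nm)^{-1/2}\}
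$$
*uniformly over $\mathcal S$ and $1\le m<\infty$. For a fixed law and fixed $m$, including $m=1$, $\sqrt n(\tilde{\boldsymbol\theta}-\boldsymbol\theta_0)$ has a centered normal limit. For Gaussian errors of fixed positive variance and sufficiently small $c_0/R^2$, the rate is minimax optimal over $\mathcal S$.*

Theorems 1 and 2 extend in two ways, both proved in Appendix A.6.

*Shared visits.* Suppose that all components of a subject are measured at the same $m\ge2$ i.i.d. times. For each pair, use disjoint sets of $\lfloor m/2\rfloor$ visits for the two components. Both theorems then remain valid, including the lower bound.

*Estimated design densities.* Replace $g_j$ by an estimate $\hat g_j$ independent of the data in (2), for example one computed from subjects set aside. Suppose that, with probability tending to one, $\|g_j/\hat g_j\|_s\le C$ and $\|g_j/\hat g_j-1\|_\infty\le d_n\to0$. Then $\hat{\boldsymbol\theta}-\boldsymbol\theta_0=O_p\{(a_{n,m}+d_n)^{1/(\beta-1)}\}$, and the normal limits persist if $d_n=o(n^{-1/2})$.

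## 6. Concluding Remarks

The number of measurements needed for cross-component registration depends on what the shifts are assumed to describe. If they are only the best $\mathcal L^2$ summary of the time relations, root-$n$ estimation requires $m\gtrsim n^\kappa$. If the components are exact shifts of one another, one noisy measurement per component suffices.

The upper bound holds for all $\beta>1$, but we have proved its optimality only for $\beta=2$ and $4\le\beta\le2s$. The range $2<\beta<4$ behaves differently for smooth curves. If $s\ge4$, then $\Lambda$ is $C^4$ by Lemma 1 below. A vanishing second derivative at its minimum would force $\Lambda(\tau)-\Lambda(\tau_0)=O(|\tau-\tau_0|^4)$, contradicting (P). Each such law therefore satisfies (P) with $\beta=2$ and a different constant, and (3) automatically attains the faster rate.

We leave open the remaining values of $\beta$, adaptation to $s$, and error variances that change over time.

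## Appendix: Proofs

### A.1 Preliminaries

We drop the index $i$ when treating one subject. Extend each curve to $\mathbb R$ with minimal norm and put $\Gamma=1+\|X_1\|_s+\|X_2\|_s$, so that $E\Gamma^4\le C$. Choose $n_0$ so that $h+b\le\min(r_1-\Delta,1-\Delta-r_2)$ for all $m$. All kernel windows below then lie in $\mathcal T$.

We use the standard facts that $H^s$ is an algebra for $s\ge1$, and that the $H^1$ norm controls the supremum and the $1/2$-Hölder norm. Since $|1-\hat K(\omega)|\le C\min(1,|\omega|^{s+1})$, Plancherel's identity and the Cauchy–Schwarz inequality give
$$
\|f-K_h*f\|_{L^2}\le Ch^s\|f\|_s,\qquad \|(f-K_h*f)'\|_{L^2}\le Ch^{s-1}\|f\|_s, \tag{7}
$$
$$
\|f-K_b*f\|_\infty\le Cb^{q-1/2}\|f\|_q\qquad(q=s,\ s+1). \tag{8}
$$
For a random function $f$, define
$$
[f]_\delta=\Big\{E\sup_{|\tau-\tau_0|\le\delta,\ |\tau|\le\Delta}|f(\tau)-f(\tau_0)|^2\Big\}^{1/2}.
$$
If $f$ is absolutely continuous, Minkowski's inequality yields
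$$
[f]_\delta\le2\delta\sup_{|\tau-\tau_0|\le\delta,\ |\tau|\le\Delta}\{Ef'(\tau)^2\}^{1/2}. \tag{9}
$$

**Lemma 1.** *As a function on $\mathbb R$, $\ell-\int_{\mathcal I}X_1^2$ has $H^{s+1}$ norm at most $C\Gamma^2$. Moreover, $[L_n-\Lambda]_\delta\le C\delta n^{-1/2}$.*

*Proof.* The function equals $\int_{\mathcal I}\{X_2^2(t-\tau)-2X_1(t)X_2(t-\tau)\}dt$. Integration by parts shows that its derivative is
$$
\ell'(\tau)=\big[2X_1(t)X_2(t-\tau)-X_2^2(t-\tau)\big]_{t=r_1}^{r_2}-2\int_{\mathcal I}X_1'(t)X_2(t-\tau)\,dt .
$$
Both expressions have $H^s$ norm at most $C\Gamma^2$, by the algebra property and Minkowski's inequality. This proves the first claim. In particular $|\ell'|\le C\Gamma^2$, so $\Lambda'=E\ell'$ and $\operatorname{Var}L_n'(\tau)\le C/n$. Now apply (9). ∎

### A.2 Comparison with the Complete-Data Criterion

**Lemma 2.** *For finite $m$ and all $\delta>0$,*
$$
[\hat L-L_n]_\delta\le C\delta\Big(h^{2s-1}+(nmh)^{-1/2}+\{nm(\delta\vee b_0)\}^{-1/2}\Big).
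$$

*Proof.* Throughout, $|\tau|\le\Delta+b$. The bandwidths satisfy $(nm^2h^3)^{-1/2}=h^{2s-1}$ and $b_0^s=(nm)^{-1/2}$.

*Step 1: bias.* Let $\mathcal X$ be the $\sigma$-field generated by all curves. Put $\bar X_j=K_h*X_j$ and $X_j^\circ=X_j-\bar X_j$. Given $\mathcal X$, the measures $\mu_1,\mu_2$ are independent with mean densities $X_1,X_2$, and $\nu_2$ has mean density $X_2^2+\sigma_2^2$. Therefore
$$
E\{\tilde\ell(\tau)\mid\mathcal X\}=\ell(\tau)+\sigma_2^2|\mathcal I|-\int_{\mathcal I}X_1^2+2\int_{\mathcal I}X_1^\circ(t)X_2^\circ(t-\tau)\,dt .
$$
Let $N(\tau)$ be the average over subjects of the last term, and let $W=\tilde L-E(\tilde L\mid\mathcal X)$. Up to a term that does not depend on $\tau$,
$$
\hat L-L_n=K_b*N+(K_b*L_n-L_n)+K_b*W. \tag{10}
$$
By (7), each summand of $N$ has derivative bounded by $C\Gamma^2h^{2s-1}$. Hence $[K_b*N]_\delta\le C\delta h^{2s-1}$.

Lemma 1 and (8), applied to $\ell-\int_{\mathcal I}X_1^2$ and to $\ell'$, give
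$$
[K_b*L_n-L_n]_\delta\le Cb^{s-1/2}(\delta\wedge b).
$$
This is at most $C\delta h^{2s-1}$ if $b=h^2$, and at most $C\delta\{nm(\delta\vee b_0)\}^{-1/2}$ if $b=b_0$. It remains to bound $K_b*W$.

*Step 2: decomposition of $W$.* In the sense of distributions, $d\tilde\ell=D(\tau)d\tau+S_1-S_2$. The jump parts are the measures
$$
S_q=\frac1m\sum_l\zeta_{lq}\,\delta_{r_q-T_{2l}},\qquad \zeta_{lq}=\frac{Y_{2l}^2-2Y_{2l}\tilde X_1(r_q)}{g_2(T_{2l})},\qquad q=1,2.
$$
The absolutely continuous part is $D(\tau)=\iint H_\tau(t,u)\mu_1(dt)\mu_2(du)$, where
$$
\tfrac12H_\tau(t,u)=1_{\mathcal I}(t)K_h'(t-\tau-u)-1_{\mathcal I}(u+\tau)K_h'(u+\tau-t)-\int_{\mathcal I}K_h(z-t)K_h'(z-\tau-u)\,dz .
$$
Let $\mathcal F$ be generated by $\mathcal X$ and all observations of component 1. The measure $E(S_q\mid\mathcal F)-E(S_q\mid\mathcal X)$ has density
$$
D_q(\tau)=-2X_2(r_q-\tau)\{\tilde X_1(r_q)-\bar X_1(r_q)\}.
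$$
Let $\bar D$ be the average over subjects of $D-E(D\mid\mathcal X)+D_1-D_2$. Let $M_q$ be a primitive of the average of $S_q-E(S_q\mid\mathcal F)$. Then
$$
dW=\bar D(\tau)\,d\tau+dM_1-dM_2. \tag{11}
$$

*Step 3: the absolutely continuous part.* We have $|H_\tau(t,u)|\le Ch^{-2}1\{|t-u-\tau|\le2h\}$, so $\iint H_\tau^2\le Ch^{-3}$. Furthermore,
$$
\begin{aligned}
\tfrac12\int H_\tau(t,u)X_2(u)\,du={}&1_{\mathcal I}(t)\bar X_2'(t-\tau)-\int_{\mathcal I}K_h'(z-t)X_2(z-\tau)\,dz\\
&-\int_{\mathcal I}K_h(z-t)\bar X_2'(z-\tau)\,dz,\\
\tfrac12\int H_\tau(t,u)X_1(t)\,dt={}&\int_{\mathcal I}K_h'(z-\tau-u)X_1^\circ(z)\,dz-1_{\mathcal I}(u+\tau)\bar X_1'(u+\tau).
\end{aligned}
$$
For $f\in H^1$, the function
$$
x\mapsto\int_{\mathcal I}K_h'(z-x)f(z)\,dz=\big[K_h(z-x)f(z)\big]_{z=r_1}^{r_2}-\int_{\mathcal I}K_h(z-x)f'(z)\,dz
$$
has $L^2$ norm at most $Ch^{-1/2}\|f\|_1$. Both partial integrals of $H_\tau$ thus have $L^2$ norm at most $C\Gamma h^{-1/2}$.

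Given $\mathcal X$, $D(\tau)$ is an average over $m^2$ pairs of observations, and $E(Y_{jl}^2\mid\mathcal X,T_{jl})\le C\Gamma^2$. Pairs with no common observation are uncorrelated. Covariances of pairs with one common observation are bounded through the partial integrals, and the variances through $\iint H_\tau^2$. Hence
$$
\operatorname{Var}\{D(\tau)\mid\mathcal X\}\le C\Gamma^4\Big(\frac1{mh}+\frac1{m^2h^3}\Big).
$$
Also $\operatorname{Var}\{\tilde X_1(r_q)\mid\mathcal X\}\le C\Gamma^2/(mh)$, so $ED_q(\tau)^2\le C/(mh)$. The summands of $\bar D$ are independent and centered, which gives
$$
\{E\bar D(\tau)^2\}^{1/2}\le C\{(nmh)^{-1/2}+h^{2s-1}\}.
$$
The same bound holds for $K_b*\bar D$. By (9), this part of (11) satisfies the bound of the lemma.

*Step 4: the jumps.* Given $\mathcal F$, the $nm$ pairs $(T_{i2l},\zeta_{ilq})$ are independent. By (A), (D) and the variance bound for $\tilde X_1(r_q)$,
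$$
E(\zeta_{ilq}^2\mid T_{i2l})\le Cv_h,\qquad v_h=1+(mh)^{-1}.
$$
Since $(K_b*M_q)'(\tau)=\int K_b(\tau-x)\,dM_q(x)$, its second moment is at most $Cv_h/(nmb)$. By (9),
$$
[K_b*M_q]_\delta\le C\delta\{v_h/(nmb)\}^{1/2}. \tag{12}
$$
For $\delta>b$ we use a maximal inequality. Symmetrize conditionally on $\mathcal F$, and order the atoms on each side of $\tau_0$ by their distance from it. Given the data, the symmetrized increments are partial sums of terms with independent random signs. Doob's inequality gives
$$
E\sup_{\substack{|x-\tau_0|\le\delta+b\\|x|\le\Delta+b}}|M_q(x)-M_q(\tau_0)|^2\le\frac C{(nm)^2}\sum_{i,l}E\big(\zeta_{ilq}^2\,1\{|r_q-T_{i2l}-\tau_0|\le2\delta\}\big)\le\frac{Cv_h\delta}{nm}.
$$
Thus $[K_b*M_q]_\delta\le C\{v_h\delta/(nm)\}^{1/2}$ for $\delta>b$. Together with (12), this shows that for every $\delta$,
$$
[K_b*M_q]_\delta\le C\delta\Big\{\frac{v_h}{nm(\delta\vee b)}\Big\}^{1/2}\le C\delta\Big(\{nm(\delta\vee b_0)\}^{-1/2}+(nm^2hb)^{-1/2}\Big).
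$$
Since $b\ge h^2$, the last term in parentheses is at most $h^{2s-1}$. All terms of (10) are now bounded. ∎

### A.3 Proof of Theorem 1 and of Theorem 2(a) and (c)

The choice of $h$ gives
$$
(nmh)^{-1}=h^{1/2}\,n^{-1/2}\,h^{2s-1}, \tag{13}
$$
so $(nmh)^{-1/2}\le a_{n,m}$. Write $\rho=\rho_{n,m}$. For $\delta\ge\rho$ we have $\delta\vee b_0\ge(nm)^{-1/(2\gamma+1)}$. Indeed, the right side equals $b_0$ if $\gamma=s-1/2$, and is at most $\rho$ if $\gamma=\beta-1$. Lemmas 1 and 2 therefore give
$$
[\hat L-\Lambda]_\delta\le C\delta a_{n,m}=C\delta\rho^{\beta-1}\qquad(\delta\ge\rho).
$$
For $m=\infty$, Lemma 1 alone gives this bound.

We apply the usual peeling argument (van der Vaart and Wellner, 1996, Section 3.2). If $2^kx\rho<|\hat\tau-\tau_0|\le2^{k+1}x\rho$, then (P) and $\hat L(\hat\tau)\le\hat L(\tau_0)$ force an increment of $\hat L-\Lambda$ of absolute size at least $c_0(2^kx\rho)^\beta$. By Chebyshev's inequality this has probability at most $C(2^kx)^{-2(\beta-1)}$. Summing over $k\ge0$ proves the tail bound of Theorem 1. A union bound over pairs and (4) prove Theorem 2(a).

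Now let $\beta=2$ and $m/n^\kappa\to\infty$. Then $h^{2s-1}=o(n^{-1/2})$, and (13) gives $(nmh)^{-1/2}=o(n^{-1/2})$. Also $m(n^{-1/2}\vee b_0)\to\infty$: if $\gamma=1$ then $mn^{-1/2}\to\infty$, and if $\gamma=s-1/2$ then $mb_0=(m^{2s-1}/n)^{1/(2s)}\to\infty$. By Lemma 2,
$$
[\hat L-L_n]_{x/\sqrt n}=o(n^{-1})\qquad\text{for each fixed }x>0.
$$
Lemma 1 gives $|\ell'(\tau)-\ell'(\tau_0)|\le C\Gamma^2|\tau-\tau_0|^{1/2}$. Since $\Lambda'(\tau_0)=0$, inequality (9) yields
$$
\big[L_n-\Lambda-(\cdot-\tau_0)L_n'(\tau_0)\big]_{x/\sqrt n}=O(n^{-5/4}).
$$
Hence, uniformly in $|u|\le x$,
$$
n\{\hat L(\tau_0+u/\sqrt n)-\hat L(\tau_0)\}=u\sqrt nL_n'(\tau_0)+\tfrac12\Lambda''(\tau_0)u^2+o_p(1),
$$
where $\Lambda''(\tau_0)\ge2c_0$. Both $\hat u=\sqrt n(\hat\tau-\tau_0)$ and $u^*=-\sqrt nL_n'(\tau_0)/\Lambda''(\tau_0)$ are $O_p(1)$. Since $|\tau_0|<\Delta$, the point $\tau_0+u^*/\sqrt n$ is admissible with probability tending to one. Comparing the criterion at $\hat u$ and $u^*$ gives $(\hat u-u^*)^2=o_p(1)$, which is (6).

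The variables $\ell_i'(\tau_0)=2\int_{\mathcal I}\{X_{i1}(t)-X_{i2}(t-\tau_0)\}X_{i2}'(t-\tau_0)\,dt$ are i.i.d. and centered, with finite variance. The multivariate central limit theorem, applied to (6) for all pairs, completes the proofs of Theorem 1 and Theorem 2(c). ∎

### A.4 Proof of Theorem 2(b)

For each term of (5) we construct two laws $P_0,P_1$ whose targets differ by at least $2\delta/p$ and whose data distributions have Kullback–Leibler divergence $\mathrm{KL}\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every estimator then has error at least $\delta/p$ with probability at least $1/4$ under one of them. This is Le Cam's method (Tsybakov, 2009, Chapter 2).

The laws will satisfy (A) with a radius $R_*=R_*(s,\beta,\mathcal I,\Delta)$, and (P) with constant $4^{-\beta}/2$. Multiplying the curves by $R/R_*$ places them in $\mathcal P$ when $c_*=4^{-\beta}/(2R_*^2)$. This changes the divergence bounds only by constants.

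*Two criteria.* For $0<\delta\le\Delta/2$, put $\varepsilon=4\delta^{\beta-1}$ and
$$
q_0(\tau)=(\tau+\delta)^2\{(\tau-\delta)^2+\delta^{\beta-2}\},\qquad q_1(\tau)=q_0(-\tau)=q_0(\tau)-\varepsilon\tau .
$$
On $[-\Delta,\Delta]$ we have $q_1(\tau)\ge4^{-\beta}|\tau-\delta|^\beta$, and symmetrically for $q_0$. This is immediate for $\beta=2$. For $\beta\ge4$ it follows from $|\tau+\delta|\le1$ and
$$
|\tau-\delta|^{\beta-2}\le(|\tau+\delta|+2\delta)^{\beta-2}\le4^\beta\{(\tau+\delta)^2+\delta^{\beta-2}\}.
$$
Suppose that a function $G$ satisfies
$$
G(\tau)=\varepsilon\tau\ \text{ for }|\tau|\le A\delta,\qquad |G(\tau)|\le\varepsilon|\tau|\ \text{ for all }\tau, \tag{14}
$$
where $A=A(\beta)\ge2$ is sufficiently large. Then $q_0-G=q_1$ for $|\tau|\le A\delta$. For $A\delta<|\tau|\le\Delta$,
$$
|q_0-G-q_1|(\tau)\le8\delta^{\beta-1}|\tau|\le8A^{1-\beta}2^\beta|\tau-\delta|^\beta\le q_1(\tau)/2 .
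$$
So $q_0$ and $q_0-G$ satisfy (P) with constant $4^{-\beta}/2$, and their minimizers are $-\delta$ and $\delta$.

*Curves with these criteria.* The map $v\mapsto v(r_1-\cdot)-v(r_2-\cdot)$ sends polynomials of degree at most four onto those of degree at most three, and its kernel consists of the constants. We can therefore choose a polynomial $v\ge1$ on $\mathcal T$, with coefficients bounded uniformly in $\delta$, such that $v(r_1-\tau)-v(r_2-\tau)=q_0'(\tau)$. Set
$$
X_j=\xi_j\sqrt v+U_j,
$$
where the $\xi_j$ are independent symmetric signs, independent of $(U_1,\dots,U_p)$. Then $\|\sqrt v\|_s\le C$ and, up to a constant,
$$
\Lambda_{jk}(\tau)=q_0(\tau)+\int_{\mathcal I}E\{U_k^2(t-\tau)-2U_j(t)U_k(t-\tau)\}\,dt. \tag{15}
$$
In each construction below, the integral is constant under $P_0$ for all pairs. Under $P_1$ it is a constant minus $G$ for one or more pairs $(j,p)$, and constant for all other pairs. The $p$th coordinate of $\boldsymbol\theta_0$ is $-p^{-1}\sum_{j<p}\tau_{jp}$, so it changes by at least $2\delta/p$.

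Unspecified $U_j$ are zero, and $c\le1$ is a small constant. The smooth function $\psi$ takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

*First term.* Take $\varepsilon=cn^{-1/2}$ and $U_p(t)=\sqrt{2+\chi t}$. The random sign $\chi$ has mean zero under $P_0$ and mean $\varepsilon/|\mathcal I|$ under $P_1$. Then (15) gives $G(\tau)=\varepsilon\tau$. Even if all signs are revealed, $\mathrm{KL}\le Cn\varepsilon^2=Cc^2$. This construction also covers $m=\infty$.

*Second term.* Take $w=(nm)^{-1/(2\gamma+1)}$ and $\varepsilon=cw^\gamma$. Since $\gamma\ge\beta-1$, we have $A\delta\le w$ for small $c$. For $n\ge n_0$ we also have $3w\le|\mathcal I|$. Let $U_p=1$ under $P_0$. Under $P_1$, let
$$
U_p(t)=1-(1-\sqrt{1-\varepsilon})\,\psi\{(t-r_1)/w\}.
$$
Then $\|U_p-1\|_s\le C\varepsilon w^{1/2-s}\le C$, since $\gamma\ge s-1/2$.

The function $f=1-U_p^2$ takes values in $[0,\varepsilon]$. It equals $\varepsilon$ within distance $w$ of $r_1$ and vanishes within distance $w$ of $r_2$. In (15) we obtain $G(0)=0$ and $G'(\tau)=f(r_1-\tau)-f(r_2-\tau)$, so (14) holds. Given the signs and times, the two data distributions are Gaussian and differ only in their means. Hence $\mathrm{KL}\le Cnm\varepsilon^2w=Cc^2$.

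*Third term.* Take $w=(nm^2)^{-1/(4s+1)}$, $\varepsilon=cw^{2s-1}$ and $G(\tau)=\varepsilon\tau\psi(\tau/w)$. Since $\beta\le2s$, we have $A\delta\le w$ for small $c$, so (14) holds. Write
$$
\frac{G(x)}{2|\mathcal I|}=\int e^{\mathrm i\omega x}f(\omega)\,d\omega .
$$
Under $P_\alpha$, $\alpha=0,1$, let $(U_1,U_p)$ be a centered stationary Gaussian process with spectral density matrix
$$
\begin{pmatrix}|f|&\alpha f\\ \alpha\bar f&|f|\end{pmatrix}.
$$
This matrix is nonnegative definite and $f(-\omega)=\overline{f(\omega)}$, so such a real process exists. The marginal laws do not depend on $\alpha$, and $EU_1(t)U_p(t-\tau)=\alpha G(\tau)/(2|\mathcal I|)$. Thus (15) has the required form, with only the pair $(1,p)$ affected.

To check (A), use the extension $\psi U_j$. For $j=1,p$,
$$
E\|\psi U_j\|_s^2\le C\iint(1+y^2)^s|\hat\psi(y-\omega)|^2|f(\omega)|\,d\omega\,dy\le C\int(1+\omega^2)^s|f(\omega)|\,d\omega .
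$$
Since $f(\omega)$ is $\varepsilon w^2$ times a fixed Schwartz function of $w\omega$, the last integral is at most $C\varepsilon w^{1-2s}\le C$. By Gaussianity, the fourth moment of the norm is at most three times the square of its second moment.

Given the signs and times, the observations of one subject are Gaussian with the same mean under both laws. Their covariance matrices satisfy $\Sigma_0,\Sigma_1\succeq\sigma^2\mathbf I$. The sum of the two directed divergences equals
$$
\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\sigma^4},
$$
where $\|\cdot\|_F$ is the Frobenius norm. Only the $2m^2$ entries linking components $1$ and $p$ differ, and they differ by $G(T_{1l}-T_{pl'})/(2|\mathcal I|)$. Averaging over the times and summing over subjects gives
$$
\mathrm{KL}\le Cnm^2\int G^2\le Cnm^2\varepsilon^2w^3=Cc^2 .
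$$

For small $c$ all three divergences are at most $1/2$. Use the construction belonging to the largest term of (5). Then $\varepsilon\ge ca_{n,m}/3$, so $\delta$ is at least a constant multiple of $\rho_{n,m}$. ∎

### A.5 Proof of Theorem 3

For $|x|\le\Delta$, put
$$
V_i(x)=\int_{\mathcal J}\{X_{i1}(z+x/2)-X_{i2}(z-x/2)\}^2dz,\qquad V=EV_i .
$$
Since $\mathcal I-x/2\subset\mathcal J$, we have $V\ge\Lambda$. Under (1), $X_{i2}(u)=X_{i1}(u+\tau_0)$. Thus, for $|y|\le\Delta/2$,
$$
V_i(\tau_0+y)=\int_{\mathcal J+\tau_0/2}\{X_{i1}(z+y/2)-X_{i1}(z-y/2)\}^2dz .
$$
This is even in $y$ and at most $y^2\|X_{i1}\|_1^2$. By (P) and (A),
$$
c_0y^2\le V(\tau_0+y)\le R^2y^2. \tag{16}
$$
For $|\tau-\tau_0|\le2\eta$, the support of $F(\cdot-\tau)$ lies within $\Delta/4+3\eta\le\Delta/2$ of $\tau_0$. Changing variables to the midpoint and the difference of the two times gives
$$
E\{Q_n(\tau)\mid\mathcal X\}=\frac1n\sum_i\int F(x-\tau)V_i(x)\,dx+(\sigma_1^2+\sigma_2^2)|\mathcal J|\int F .
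$$
Since $F'$ is odd and each $V_i(\tau_0+\cdot)$ is even, $E\{Q_n'(\tau_0)\mid\mathcal X\}=0$.

The summands of $Q_n'(\tau_0)$ have bounded second moments. Given $\mathcal X$, two of them are independent unless they share an observation, which happens for at most $2nm^3$ ordered pairs. Therefore
$$
EQ_n'(\tau_0)^2\le C/(nm). \tag{17}
$$
Let $Q=EQ_n$. We have $F''=\varphi(\cdot-\Delta/4)+\varphi(\cdot+\Delta/4)-2\varphi$. For $|\tau-\tau_0|\le2\eta$, (16) and the choice of $\eta$ give
$$
Q''(\tau)\ge2c_0(\Delta/8)^2-2R^2(3\eta)^2\ge c_0\Delta^2/50 .
$$
Both $Q_n''$ and $Q_n'''$ have variance at most $C/n$ at each point. The embedding of $H^1$ in the bounded functions then gives $E\sup_{|\tau-\tau_0|\le2\eta}|Q_n''-Q''|^2\le C/n$.

By this bound and Theorem 1, with probability tending to one uniformly, $|\hat\tau-\tau_0|\le\eta/2$ and $Q_n''\ge c_0\Delta^2/100$ on $[\tau_0-2\eta,\tau_0+2\eta]$. On this event $Q_n(\tilde\tau)\le Q_n(\tau_0)$, and Taylor's formula gives $|\tilde\tau-\tau_0|\le C|Q_n'(\tau_0)|$. The rate follows from (17) and (4).

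For fixed $m$, $\tilde\tau$ is interior to its search interval with probability tending to one, so
$$
\sqrt n(\tilde\tau-\tau_0)=-\sqrt nQ_n'(\tau_0)/Q''(\tau_0)+o_p(1).
$$
Here $Q_n'(\tau_0)$ is an average over subjects of i.i.d. centered variables with finite variance. The joint normal limit over all pairs follows.

For the lower bound, take $Z(t)=cRt$ with $c$ small enough for (A). Then $\Lambda_{jk}(\tau)=c^2R^2|\mathcal I|(\tau-\tau_{jk})^2$, so (P) holds when $c_0/R^2$ is small. The shift vectors $\mathbf 0$ and $(\delta,0,\dots,0,-\delta)$ give $\mathrm{KL}\le Cnm\delta^2$. Le Cam's method, with $\delta$ a small multiple of $(nm)^{-1/2}$, completes the proof. ∎

### A.6 Proofs of the Extensions

With shared visits, splitting gives each pair the sampling scheme of Section 2. Theorem 1 applies to each pair, and parts (a) and (c) of Theorem 2 follow as before. In A.4 only the third construction involves the times of two components. Its same-visit entries of $\Sigma_1-\Sigma_0$ vanish because $G(0)=0$, so the divergence bound is unchanged.

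For estimated densities, condition on the $\hat g_j$, on the event where the stated bounds hold, and put $\lambda_j=g_j/\hat g_j$. The mean densities of $\mu_j$ and $\nu_2$ become $\lambda_jX_j$ and $\lambda_2(X_2^2+\sigma_2^2)$. Their $H^s$ norms are at most $C\Gamma$ and $C\Gamma^2$. The proofs of Lemmas 1 and 2 therefore apply with $\ell$ replaced, up to a constant, by
$$
\ell^\lambda(\tau)=\int_{\mathcal I}\big[\{\lambda_2(X_2^2+\sigma_2^2)\}(t-\tau)-2(\lambda_1X_1)(t)(\lambda_2X_2)(t-\tau)\big]dt .
$$
Up to a constant, $\ell^\lambda-\ell$ is the integral over $t\in\mathcal I$ of
$$
\{(\lambda_2-1)(X_2^2+\sigma_2^2)\}(t-\tau)-2\{(\lambda_1-1)X_1\}(t)(\lambda_2X_2)(t-\tau)-2X_1(t)\{(\lambda_2-1)X_2\}(t-\tau).
$$
Each of the three integrals has derivative bounded by $C\Gamma^2d_n$. For the first, the derivative is a difference of endpoint values. For the second, differentiate $\lambda_2X_2$. For the third, integrate by parts to put the derivative on $X_1$.

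The bound of Lemma 2 thus gains the term $C\delta d_n$, and the arguments of A.3 give both claims. ∎

## References

Arribas-Gil, A. and López-Pintado, S. (2026). Depth-based estimation for multivariate functional data with phase variability. arXiv:2601.22884.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Bigot, J. and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Annals of Statistics* 41.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39.

Carroll, C. and Müller, H.-G. (2023). Latent deformation models for multivariate functional data and time-warping separability. *Biometrics* 79. arXiv:2107.05730.

Carroll, C., Müller, H.-G. and Kneip, A. (2021). Cross-component registration for multivariate functional data, with application to growth curves. *Biometrics* 77. arXiv:1811.01429.

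Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 34.

Gamboa, F., Loubes, J.-M. and Maza, E. (2007). Semi-parametric estimation of shifts. *Electronic Journal of Statistics* 1.

Härdle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. *Annals of Statistics* 18.

Hoffmann, M., Rosenbaum, M. and Yoshida, N. (2013). Estimation of the lead-lag parameter from non-synchronous data. *Bernoulli* 19.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72.

Pelt, J., Kayser, R., Refsdal, S. and Schramm, T. (1996). The light curve and the time delay of QSO 0957+561. *Astronomy and Astrophysics* 305.

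Shiotani, T., Hayashi, T. and Koike, Y. (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* 44.
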